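# Universally Consistent Binary Losses for Kernel Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratio of two probability densities can be estimated by training a classifier, and the loss of the classifier decides which values of the ratio receive attention. Zellinger (2025) designed convex losses that emphasize large values, and minimized them in the Gaussian reproducing kernel Hilbert space with a Tikhonov penalty. We ask whether such estimators still converge when the ratio does take arbitrarily large values.

We characterize the losses for which they always do: the partial loss $\ell_1$ must satisfy $y|\ell_1'(y)|=O(1)$ as $y\to\infty$. The Kullback–Leibler weight lies on the boundary of this condition, and every convex loss that prioritizes large values violates it. The failure persists with infinite data, and it destroys the estimate also where the ratio is moderate. It already occurs for Gaussian distributions. The exponential-weight estimator is inconsistent for every nonzero mean shift, however its penalty is tuned. For the weight $c^k$, convergence turns into collapse when the ratio of the variances passes $(k+2)/(k+1)$.

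## 1 Introduction

Let $P\ll Q$ be probability measures on $\mathbb R^d$. Their density ratio $\beta:=\mathrm dP/\mathrm dQ$ supplies the importance weights in covariate shift adaptation, and it is often estimated by Algorithm 1. The excess risk of the classifier in this algorithm is a Bregman divergence

$$B_\phi(\beta,\widehat\beta)=\mathbb E_Q\big[\phi(\beta)-\phi(\widehat\beta)-\phi'(\widehat\beta)(\beta-\widehat\beta)\big],$$

in which errors at level $c$ have weight $\phi''(c)$ (Menon & Ong, 2016). Zellinger (2025) determined all losses that belong to a prescribed $\phi$, and proposed the increasing weights $e^{2c}$ and $c^k$.

> **Algorithm 1: Kernel density ratio estimation with a binary loss**
>
> **Setup:** Partial losses $\ell_1,\ell_{-1}$, a link $g$, a parameter $\lambda>0$, and the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $K_x(x')=e^{-|x-x'|^2/2}$.
>
> **Input:** Empirical measures $P_n,Q_n$ of independent iid samples $(x_i)_{i=1}^n\sim P$ and $(x_i')_{i=1}^n\sim Q$.
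>
> **Step 1:** Compute $f_{n,\lambda}:=\arg\min_{f\in\mathcal H}\int\ell_1(f)\,\mathrm dP_n+\int\ell_{-1}(f)\,\mathrm dQ_n+\frac\lambda2\|f\|^2$.
>
> **Step 2:** Return $\widehat\beta:=g\circ f_{n,\lambda}$.

The faster the weight grows, the more easily $\mathbb E_Q\,\phi(\beta)$ is infinite. For the weight $e^{2c}$, two Gaussians with equal covariance and different means suffice. Every bounded estimator then has infinite Bregman error, but Algorithm 1 remains a well-posed convex problem. One might expect it to miss the extreme values of $\beta$ and to recover the others. In this work, we determine for which losses this is true.

Our three contributions are:

- **Characterization (Section 4):** Algorithm 1 converges in $Q$-measure for all $P\ll Q$ if and only if $y|\ell_1'(y)|$ is bounded for $y>0$. This excludes all nondecreasing weights, with every link that makes the loss convex.
- **Exponential weight (Section 5):** For Gaussian pairs, the estimator can be made consistent if and only if $\beta$ is bounded.
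- **Polynomial weights (Section 5):** For centered isotropic Gaussian pairs, we find the exact variance ratio at which convergence breaks down.

## 2 Related Work

Sugiyama et al. (2012) interpreted density ratio estimators as minimizers of Bregman divergences. The connection to proper composite losses (Reid & Williamson, 2010) is due to Menon & Ong (2016) and Zellinger (2025).

**Example 1.**

- The logistic loss has weight $1/(c(1+c))$. The boosting loss has weight proportional to $c^{-3/2}$.
- The Kullback–Leibler weight $1/c$ with the canonical link $g=(\phi')^{-1}$ gives $\ell_1(y)=-y$ and $\ell_{-1}(y)=e^y$.
- The exponential weight (EW) $e^{2c}$ gives $\ell_1(y)=-y$ and, for $y>\frac12$, $\ell_{-1}(y)=\frac12y(\log(2y)-1)$ and $g(y)=\frac12\log(2y)$. We allow any convex $C^1$ continuation of $\ell_{-1}$ to $\mathbb R$.
- The polynomial weight $c^k$, $k\ge0$, gives $\ell_1(y)=-y$ and $\ell_{-1}(y)=|(k+1)y|^r/(k+2)$ with $r=\frac{k+2}{k+1}$. The case $k=0$ is KuLSIF (Kanamori et al., 2012).

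Universal consistency of kernel methods is classical for losses that are bounded below (Steinwart, 2005; Steinwart & Christmann, 2008). Here this means $\int_1^\infty\phi''<\infty$, which covers only the first item of Example 1. Borwein & Lewis (1991) prove convergence of the related best entropy estimates when the target has finite entropy. The rates of Zellinger et al. (2023) assume that the risk has a minimizer in $\mathcal H$.

Recent work on unbounded ratios changes the estimator. Xu et al. (2025) use truncated neural networks and assume that the ratio is sub-exponential. Liu et al. (2026) estimate a bounded relative ratio and transform it back. The failures described by Rhodes et al. (2020), Kato & Teshima (2021) and Banzato et al. (2025) are finite-sample effects, whereas ours occurs even when $P$ and $Q$ are known.

The closest precedent for our negative results is linear: the Gram–Charlier series of a normal density with variance above $2$ diverges (Cramér, 1946, Section 17.6). The same number appears in Theorem 3 for $k=0$. For $k>0$ the estimator is nonlinear and has no such series representation.

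## 3 Notation and Problem

We write $Ph:=\int h\,\mathrm dP$ and denote the total variation norm of a measure $\nu$ by $\|\nu\|$. We allow $n=\infty$, with $P_\infty:=P$, $Q_\infty:=Q$ and $f_\lambda:=f_{\infty,\lambda}$. Any other fixed kernel bandwidth reduces to ours by rescaling. Our losses are the convex ones of Zellinger (2025, Theorem 1), continued to all of $\mathbb R$ so that they can be applied to every $f\in\mathcal H$.

**Assumption 1.** The generator $\phi:[0,\infty)\to\mathbb R$ is continuous, and $\phi''$ is continuous and positive on $(0,\infty)$. For some $y_0\in[-\infty,\infty)$, the link $g:(y_0,\infty)\to(0,\infty)$ is a $C^1$ bijection with $g'>0$. We set $g:=0$ on $(-\infty,y_0]$. The losses $\ell_{\pm1}:\mathbb R\to\mathbb R$ are convex and $C^1$, and
$$\ell_1=-\phi'(g),\qquad \ell_{-1}=g\,\phi'(g)-\phi(g)\qquad\text{on }(y_0,\infty).$$

Put $a:=-\ell_1'$ and $b:=\ell_{-1}'$. On $(y_0,\infty)$ we have $a=\phi''(g)g'$ and $b=ga$. Thus $a$ is positive and nonincreasing, $b$ is nondecreasing, and $b(y_0)=0$ if $y_0$ is finite. Since $\ell_{-1}\ge-\phi(0)$, convexity gives
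$$y\,b(y)\ge\ell_{-1}(y)-\ell_{-1}(0)\ge-c_1,\qquad c_1:=\phi(0)+\ell_{-1}(0).\tag{1}$$
Let $\Lambda(T):=\max_{|y|\le T}(a(y)+|b(y)|)$ and $c_0:=\Lambda(0)$. The following facts are standard; see Subsection A.1.

**Lemma 1.** *The minimizer $f=f_{n,\lambda}$ exists, is unique, depends continuously on $\lambda$, and satisfies $\|f\|_\infty\le\|f\|\le c_0/\lambda$. With $\nu:=a(f)P_n-b(f)Q_n$,*
$$\lambda\langle h,f\rangle=\int h\,\mathrm d\nu\qquad\text{for all }h\in\mathcal H.\tag{2}$$
*Moreover, $\mathbb E\|f_{n,\lambda}-f_\lambda\|^2\le2\Lambda(c_0/\lambda)^2/(n\lambda^2)$.*

A *tuning* is a sequence of positive random variables $\lambda_n$, which may depend on the data and on $P,Q$. It is *consistent* if
$$Q\big[\min\{1,|g\circ f_{n,\lambda_n}-\beta|\}\big]\to0\quad\text{in probability}.$$
This requirement is weak, since it ignores the size of errors on sets of small measure.

A deterministic tuning is *stable* if $\lambda_n\to0$ and $\Lambda(c_0/\lambda_n)/(\lambda_n\sqrt n)\to0$. Every sufficiently slow null sequence is stable. A loss is *universally consistent* if every stable tuning is consistent for every $P\ll Q$.

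Finally, the estimator *collapses* on a set $I$ if $Q(I\cap\{|f_{n,\lambda_n}|\le T\})\to0$ in probability for every $T$. In that case $\widehat\beta$ is nearly zero or arbitrarily large on almost all of $I$. We study the following question:

<center><i>Which losses are universally consistent, and how do the others fail?</i></center>

## 4 Characterization of Universally Consistent Losses

The answer depends only on $\kappa(y):=-y\,\ell_1'(y)$, the decrease of $\ell_1$ per unit of $\log y$. Subsections B.1–B.3 contain the proof.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

1. *$\sup_{y>0}\kappa(y)<\infty$.*
2. *For every $P\ll Q$, we have $g\circ f_\lambda\to\beta$ in $Q$-measure as $\lambda\to0$.*
3. *The loss is universally consistent.*

*Suppose that $\kappa(y)\to\infty$ as $y\to\infty$, and let $\varepsilon\in(0,\frac12]$. Then there are compactly supported $P\ll Q$ and a segment $I$ with the following properties:*

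- *$P(I),Q(I)\ge1-\varepsilon$, and $\beta$ is constant on $I$;*
- *no tuning with $\lambda_n\ge\exp(-n^{1/10})$ is consistent;*
- *if such a tuning tends to zero in probability, the estimator collapses on $I$.*

**Remark 1 (on Novelty).** Sufficiency is classical when $\ell_1$ is bounded below. To our knowledge, its extension to the logarithmic boundary, the necessity, and the collapse are new. The main step is Lemma 4, which shows that a large contribution from one isolated point forces $|f|$ to be large on most of a distant interval. Its proof multiplies $f$ by a Cauchy transform of $\nu$, a device familiar from functions of the second kind in the theory of orthogonal polynomials. The sufficiency proof adapts Minty's monotonicity argument.

We now translate Theorem 1 into a statement about the prescribed error measure. The proof is in Subsection B.4.

**Corollary 1.** *Consider the losses that satisfy Assumption 1 for a given $\phi$.*

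- *(a) If $\int_1^\infty\phi''<\infty$, all of them are universally consistent.*
- *(b) If $\int_1^\infty\phi''=\infty$, the canonical loss is not universally consistent. A universally consistent loss exists if and only if*
$$\int_1^ct\,\phi''(t)\,\mathrm dt=O(c)\qquad(c\to\infty),$$
*and in that case the link with $(g^{-1})'(c)=\max\{1,c\}\,\phi''(c)$ gives one.*
- *(c) If $c\,\phi''(c)\to\infty$, and in particular if $\phi''$ is nondecreasing, then $\kappa(y)\to\infty$ for all of them.*

**Remark 2.** The error measure alone does not decide consistency. For the Kullback–Leibler weight, the link $g(y)=e^y$ fails. The link of part (b), which is $g(y)=y$ for $y\ge1$, works even when the Kullback–Leibler divergence of $P$ from $Q$ is infinite. Part (b) also gives a repair for any weight: keep it on a fixed range $[0,B]$, continue it by a multiple of $1/c$, and use the stated link.

## 5 Losses for Large Density Ratios on Gaussian Pairs

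The pair in Theorem 1 is constructed for the given loss. For the losses of Zellinger (2025), no construction is needed. Write $N:=\log(1/\lambda)$.

**Theorem 2.** *Use the EW loss, and let $P,Q$ be nondegenerate Gaussian measures on $\mathbb R^d$. If $\beta$ is bounded, every stable tuning is consistent. If $\beta$ is unbounded, no tuning is consistent. More precisely, there is then a $\lambda_0>0$ such that, with probability tending to one as $n\to\infty$,*
$$Q\big(|f_{n,\lambda}|\le\lambda^{-1/2}\big)\le N^{-1/2}\qquad\text{for all }\lambda\le\lambda_0.$$

In particular, EW is inconsistent for $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$ whenever $\mu\ne0$.

**Theorem 3.** *Use the polynomial loss with weight $c^k$, and let $P=\mathcal N(0,s_P^2I_d)$ and $Q=\mathcal N(0,s_Q^2I_d)$. If $s_P^2/s_Q^2<\frac{k+2}{k+1}$, every stable tuning is consistent. If $s_P^2/s_Q^2>\frac{k+2}{k+1}$, there are $\gamma,C>0$ such that*
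$$Q\big(|f_\lambda|\le\lambda^{-\gamma}\big)\le C\,\frac{\log N}{\sqrt N}\qquad\text{for all small }\lambda,$$
*and the estimator collapses on $\mathbb R^d$ under every stable tuning.*

The threshold depends neither on the dimension nor on the bandwidth. It is $2$ for KuLSIF and $8/7$ for the weight $c^6$ shown in Zellinger (2025, Figure 1). The two theorems are proved in Subsections B.5 and B.6.

## 6 Conclusion and Future Work

With the Gaussian kernel and a Tikhonov penalty, a convex loss cannot both prioritize all large ratio values and be universally consistent. We identified the exact boundary, and a link that attains it.

Our results are asymptotic and concern a fixed bandwidth, so they do not contradict benchmarks that use a fixed grid of penalties. They leave open tunings below $\exp(-n^{1/10})$ in Theorem 1, the critical variance ratio and tunings that are not stable in Theorem 3, and kernels of finite smoothness.

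# Appendix

The letters $c,C$ denote positive constants that may change between lines. They never depend on $n$ or $\lambda$. We write $\log_\pm t:=\max\{\pm\log t,0\}$.

## A Auxiliaries

### A.1 The Regularized Minimizer

*Proof of Lemma 1.* The objective $\mathcal J$ of Algorithm 1 is differentiable and $\lambda$-strongly convex. It therefore has a unique minimizer, and Eq. 2 is its first-order condition. Strong convexity also gives $\|f_{n,\lambda}-h\|\le\|\nabla\mathcal J(h)\|/\lambda$ for every $h$.

For $h=0$, the gradient has norm at most $c_0$. For $h=f_{n,\lambda'}$, it equals $(\lambda-\lambda')h$, which gives continuity. For $h=f_\lambda$, it is a sum of two independent centered means of $n$ iid vectors of norm at most $\Lambda(c_0/\lambda)$. ∎

Under a stable tuning, $\|f_{n,\lambda_n}-f_{\lambda_n}\|_\infty\to0$ in probability. Since $g$ is uniformly continuous on each half-line $(-\infty,T]$, such a tuning is consistent if and only if $g\circ f_{\lambda_n}\to\beta$ in $Q$-measure. Collapse also transfers from $f_{\lambda_n}$ to $f_{n,\lambda_n}$.

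### A.2 The Gaussian RKHS

The space $\mathcal H$ is dense in $C_0(\mathbb R^d)$. Its elements extend to entire functions with
$$|h(z)|\le\|h\|\,e^{|\operatorname{Im}z|^2}.\tag{3}$$
For $d=1$, its complexification consists of the functions $h(w)=e^{-w^2/2}H(w)$ with $H(w)=\sum_jH_jw^j$ and $\|h\|^2=\sum_jj!\,|H_j|^2<\infty$ (Steinwart & Christmann, 2008, Section 4.4). In particular, $K_z(w):=e^{-(w-z)^2/2}$ has norm $e^{(\operatorname{Im}z)^2}$.

**Lemma 2.** *Let $d=1$. If $h$ lies in the complexification of $\mathcal H$ and $h(z)=0$, then $\|h/(\cdot-z)\|\le\|h\|$.*

*Proof.* For $z=0$ this follows from the series for the norm. The map $H\mapsto H(w+z)e^{-\bar zw-|z|^2/2}$ is unitary (Bargmann, 1961), and it turns division by $w-z$ into division by $w$. ∎

### A.3 Classical Tools

**Kolmogorov's inequality.** For a finite signed measure $\mu\neq0$ on $\mathbb R$, let $\mathcal C\mu(z):=\int(x-z)^{-1}\mathrm d\mu(x)$. For all $\eta,t>0$, the set $\{x:|\mathcal C\mu(x+i\eta)|>t\}$ has length at most $C\|\mu\|/t$, with an absolute constant $C$. Integrating over $t$ gives
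$$\int_{\mathbb R}\log_+\frac{|\mathcal C\mu(x+i\eta)|}{\|\mu\|}\,\mathrm dx\le C.\tag{4}$$

**Markov's polynomial inequality.** A polynomial $\pi$ of degree at most $m\ge1$ satisfies $\|\pi'\|_\infty\le2m^2\|\pi\|_\infty$ on $[0,1]$. So $|\pi|$ exceeds half its maximum on an interval of length $1/(4m^2)$, and
$$\|\pi\|_{C^1[0,1]}\le Cm^4\|\pi\|_{L^1[0,1]}.\tag{5}$$

**Minimum modulus theorem** (Levin, 1964, Chapter I, Theorem 11). Let $h$ be holomorphic on $|z|\le2eR$ with $h(0)=1$, and let $0<\eta<1$. On $|z|\le R$, outside discs whose radii sum to at most $4\eta R$,
$$\log|h(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2eR}|h(w)|.\tag{6}$$

**Mehler's formula.** For $\tau>0$, the orthonormal Hermite functions $\psi_j$ satisfy
$$\sum_je^{-2j\tau}\psi_j(u)\psi_j(v)=C_\tau\exp\Big(-\frac{(u+v)^2}4\tanh\tau-\frac{(u-v)^2}4\coth\tau\Big).\tag{7}$$
They also satisfy $\int u^2\psi_j^2\,\mathrm du=j+\frac12$. Integrating the generating function $e^{2u\zeta-\zeta^2}$ of the Hermite polynomials against $e^{-(1-\tanh\tau)u^2/2}$ gives a multiple of $\exp(\zeta^2e^{2\tau})$. Hence, for even $j$,
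$$\int\psi_j(u)\,e^{u^2\tanh(\tau)/2}\,\mathrm du=C'_\tau\,2^{-j/2}\binom{j}{j/2}^{1/2}e^{j\tau}\ge\frac{C'_\tau\,e^{j\tau}}{\sqrt{j+1}}.\tag{8}$$

## B Proofs of Novel Results

### B.1 Sufficient Conditions for Convergence

**Lemma 3.** *If $\sup_{y>0}\kappa(y)<\infty$ or $Q\phi(\beta)<\infty$, then $g\circ f_\lambda\to\beta$ in $Q$-measure as $\lambda\to0$.*

The second case is standard. We include it because one argument covers both.

*Proof.* For $t\ge0$, let $L_t(y):=t\ell_1(y)+\ell_{-1}(y)+\phi(t)$. This convex function is the pointwise Bregman divergence between $t$ and $g(y)$ for $y>y_0$, and it is nonincreasing for $y\le y_0$. Thus $\inf L_t=0$, and $L_t(y_i)\to0$ implies $g(y_i)\to t$.

In both cases there is a nonnegative $E\in L^1(Q)$ with $yL_\beta'(y)\ge-E$ for all $y$. In the first case, Eq. 1 allows $E=\beta\sup\kappa+c_1$. In the second, convexity allows $E=L_\beta(0)$.

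Put $D_\lambda:=L'_\beta(f_\lambda)$. Eq. 2 reads $Q[hD_\lambda]=-\lambda\langle h,f_\lambda\rangle$. Taking $h=f_\lambda$ gives
$$Q[f_\lambda D_\lambda]\le0,\qquad\lambda\|f_\lambda\|^2\le QE,\qquad Q|f_\lambda D_\lambda|\le2QE.$$
The family $(D_\lambda)$ is uniformly integrable, because $|D_\lambda|\le(1+\beta)\Lambda(T)+|f_\lambda D_\lambda|/T$ for every $T$. Moreover, $Q[hD_\lambda]\to0$ for $h\in\mathcal H$, because $\lambda\|f_\lambda\|\to0$. This limit extends to $h\in C_0$ by density, and then to all bounded measurable $h$ by uniform integrability.

Let $A:=\{\beta\le B\}$. Let $h_T$ be $g^{-1}(\beta)$ clipped to $[-T,T]$, where $g^{-1}(0):=y_0$. Convexity gives
$$Q[1_AL_\beta(f_\lambda)]\le Q[1_AL_\beta(h_T)]+Q[1_A(f_\lambda-h_T)D_\lambda]\le Q[1_AL_\beta(h_T)]+Q[1_{A^c}E]+o(1).$$
As $T\to\infty$, $L_\beta(h_T)$ tends to zero and is dominated by $L_\beta(0)$, which is bounded on $A$. Hence
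$$\limsup_{\lambda\to0}Q[1_{\{\beta\le B\}}L_\beta(f_\lambda)]\le Q[1_{\{\beta>B\}}E].$$
The left side is nondecreasing in $B$, while the right side tends to zero. So the left side vanishes for every $B$, and $L_\beta(f_\lambda)\to0$ in measure. ∎

### B.2 Key Lemma on the Spreading of Large Values

In this and the next subsection, $d=1$. This is no restriction for counterexamples: for measures on a line, Algorithm 1 restricted to that line is the one-dimensional algorithm. Set
$$I:=[0,1],\qquad z_j:=2+1/j\quad(j\ge1),\qquad Z:=I\cup\{2\}\cup\{z_1,z_2,\dots\}.$$

**Lemma 4.** *For all $j\ge1$ and $\theta>0$ there is a constant $C(j,\theta)$ with the following property. Let $\nu$ be a finite signed measure on $Z$, and let $f\in\mathcal H$ and $\lambda>0$ satisfy Eq. 2. If $S>0$ satisfies*
$$\int|f|\,\mathrm d|\nu|\le S\qquad\text{and}\qquad|f(z_j)\,\nu(\{z_j\})|\ge\theta S,$$
*then*
$$\int_0^1\log_+\frac{S}{|f(x)|\,\|\nu\|}\,\mathrm dx\le C(j,\theta).$$

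*Proof.* Constants in this proof depend only on $j$ and $\theta$. On $\mathbb C\setminus Z$, define the holomorphic functions
$$G(z):=\int\frac{K_z(x)}{x-z}\,\mathrm d\nu(x),\qquad\Phi(z):=\frac{f(z)G(z)}S.$$
By Lemma 2 and Eq. 3, the function $h_z:=(f-f(z)K_z)/(\cdot-z)$ has norm at most $C\|f\|$ for $|z|\le6$. Eq. 2 extends linearly to complex $h$, and for $h=h_z$ it reads
$$f(z)G(z)=\mathcal C[f\nu](z)-\lambda\langle h_z,f\rangle.$$
We have $\lambda\|f\|^2=\int f\,\mathrm d\nu\le S$, and $(K_z(x)-1)/(x-z)$ is bounded. Therefore
$$|\Phi(z)|\le\frac{|\mathcal C[f\nu](z)|}S+C,\qquad\frac{|G(z)|}{\|\nu\|}\le\frac{|\mathcal C\nu(z)|}{\|\nu\|}+C\qquad(|z|\le6,\ z\notin Z).\tag{9}$$

Consider the circle around $z_j$ whose radius is half the distance from $z_j$ to the rest of $Z$. On this circle, $|\Phi|\le C$ by Eq. 9. The residue of $\Phi$ at $z_j$ has modulus at least $\theta$, so the mean of $|\Phi|$ over the circle is at least $\theta$. Hence $|\Phi|\ge\theta/2$ on a part of the circle of length at least $c$. Since $\Phi(\bar z)=\overline{\Phi(z)}$, there is a point $z_*$ with
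$$|z_*|\le4,\qquad\operatorname{Im}z_*\ge c,\qquad|\Phi(z_*)|\ge\theta/2.$$

For small $\eta>0$, consider the half-disc $i\eta+\{|z|<5,\ \operatorname{Im}z>0\}$. Its harmonic measure $\omega$ at $z_*$ has density at most $C$ on the whole boundary, and at least $c$ on $I+i\eta$. By Eqs. 4 and 9, the integral of $\log_+|\Phi|$ over the boundary is at most $C$. Subharmonicity gives
$$\log\frac\theta2\le\int\log|\Phi|\,\mathrm d\omega\le C-c\int_0^1\log_-|\Phi(x+i\eta)|\,\mathrm dx.$$
Finally,
$$\log_+\frac S{|f|\,\|\nu\|}\le\log_-|\Phi|+\log_+\frac{|G|}{\|\nu\|}.$$
We have just bounded the integral of the first term over $I+i\eta$. Eqs. 4 and 9 bound that of the second. Fatou's lemma as $\eta\to0$ completes the proof. ∎

### B.3 Main Characterization

Let $U$ be Lebesgue measure on $I$. We consider pairs
$$P=p_0U+\sum_{j\ge1}p_j\delta_{z_j},\qquad Q=q_0U+\sum_{j\ge1}q_j\delta_{z_j},\qquad p_0,q_0\in[\tfrac12,1].\tag{10}$$
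For $n\le\infty$, $f=f_{n,\lambda}$ and $\nu_j:=\nu(\{z_j\})$, define
$$S:=\int_I|f|\,a(f)\,\mathrm dP_n+\int_I|f\,b(f)|\,\mathrm dQ_n+\sum_j|f(z_j)\nu_j|.$$
Then, for every $T>0$,
$$\lambda\|f\|^2=\int f\,\mathrm d\nu\le\int|f|\,\mathrm d|\nu|\le S,\qquad\|\nu\|\le2\Lambda(T)+S/T.\tag{11}$$
Let $\Delta_n:=\sup_{x\in I}\big(|(P_n-P)[0,x]|+|(Q_n-Q)[0,x]|\big)$. The constants in the next two lemmas depend on the loss, but not on the pair in Eq. 10.

**Lemma 5.** *There are $\delta>0$ and positive numbers $M_1,M_2,\dots$ such that the following holds for each $J\ge1$. If*
$$N\ge1,\qquad N^4\Delta_n\le\delta,\qquad\sum_{j>J+1}|f(z_j)\nu_j|\le1,\qquad S\ge M_J,$$
*then $U(|f|\le J)\le1/J$.*

*Proof.* By Eq. 3, $|f|\le Ce^N$ on $|z|\le3$. So the Taylor polynomial of $f$ at zero of degree $\lceil N\rceil$ differs from $f$ in $C^1(I)$ by at most $CN(e/3)^N\le C$. Eq. 5 gives $\|f\|_{C^1(I)}\le CN^4(1+U|f|)$. By integration by parts, replacing $P_n,Q_n$ with $P,Q$ changes the integrals of $f_+$ and $f_-$ over $I$ by at most
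$$\xi:=C\delta(1+U|f|).$$

Fix $T>\max\{0,y_0\}$ with $g(T)\ge32$. From $|y|a(y)\ge a(0)y_-$ and $|yb(y)|\ge b(T)(y_+-T)$ we obtain
$$Uf_-\le\frac{2S}{a(0)}+2\xi,\qquad Uf_+\le\frac{2S}{b(T)}+2T+2\xi.$$
For small $\delta$, adding these gives $U|f|\le C(1+S)$, and so $\xi\le C\delta(1+S)$. By Eq. 1,
$$\begin{aligned}S_+&:=\int_If_+a(f)\,\mathrm dP_n+\int_I(fb(f))_-\,\mathrm dQ_n\\&\le a(0)T+a(T)(Uf_++\xi)+c_1\le C+\frac{2S}{g(T)}+3a(T)\xi.\end{aligned}$$
Fix $\delta$ so small that this is at most $C+S/8$. Since $\int f\,\mathrm d\nu\ge0$,
$$S\le S+\int f\,\mathrm d\nu=2S_++2\sum_j(f(z_j)\nu_j)_+.$$
If $S$ is large, some $j\le J+1$ therefore has $f(z_j)\nu_j\ge S/(4J+4)$. Lemma 4 yields
$$U(|f|\le J)\,\log_+\frac S{J\|\nu\|}\le C_J,$$
where $C_J$ depends only on $J$. By Eq. 11, $\|\nu\|/S\to0$ uniformly as $S\to\infty$. So a large enough $M_J$ works. ∎

**Lemma 6.** *For all $J\ge1$ and $\eta>0$ there is a $\lambda^*(J,\eta)>0$ such that $\lambda\le\lambda^*(J,\eta)$ and $S\le M_J$ imply $|\nu_J|\le\eta$.*

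*Proof.* By Eq. 11, $\|\nu\|\le2\Lambda(1)+M_J$. The indicator of $z_J$ is continuous on $Z$, so some fixed $h\in\mathcal H$ approximates it on $Z$ within $\eta/(4\Lambda(1)+2M_J)$. Eqs. 2 and 11 give $|\nu_J|\le\eta/2+\sqrt{\lambda M_J}\,\|h\|$. ∎

*Proof of Theorem 1.* Lemma 3 shows that (1) implies (2), and Subsection A.1 shows that (2) implies (3). If (2) fails along a null sequence, then repeating each of its terms often enough produces a stable tuning that is inconsistent. So (3) implies (2). From now on, assume that $\kappa$ is unbounded on $(0,\infty)$.

**Construction of the pair.** Let $W(t):=(1+c_0/t)(1+\Lambda(c_0/t))$. This number bounds $(1+|f|)(a(f)+|b(f)|)$ whenever $\lambda\ge t$. Starting from $t_0:=1/e$, make the following choices for $J=1,2,\dots$.

- Put $p_J:=\varepsilon\,4^{-J}/W(t_{J-1})$.
- Choose $T_J>c_0/t_{J-1}$ with $p_J\kappa(T_J)\ge2M_J+2$. If $\kappa\to\infty$, require $p_J\kappa(y)\ge2M_J+2$ for all $y\ge T_J$.
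- Put $\eta_J:=\min\{1,p_Ja(T_J)/5\}$.
- Choose $0<t_J\le\min\{t_{J-1}/2,\lambda^*(J,\eta_J)\}$ with $\log^{10}(1/t_J)\ge2^J/p_J$.

Afterwards, put $q_J:=4^{-J}p_J\eta_J/W(t_{J+1})$, and give the remaining masses $p_0,q_0\ge1-\varepsilon$ to $I$. Then $P\ll Q$, $\beta=p_0/q_0$ on $I$, and $\beta(z_J)\ge4^J$.

Consider the conditions
$$P_n\{z_J\}\ge p_J/2,\qquad P_n\{z_j\}\le2^jp_j\ \text{ and }\ Q_n\{z_j\}\le2^jq_j\quad\text{for all }j\ge J.\tag{12}$$
They always hold for $n=\infty$. Suppose that they hold and that $\lambda\ge t_{J+1}$, and write $y:=f(z_J)$. Our choices give
$$\sum_{j>J+1}|f(z_j)\nu_j|\le1,\qquad(1+|y|)\,|b(y)|\,Q_n\{z_J\}\le\eta_J.$$
We draw two conclusions.

- **(A)** If $\lambda\le t_J$, then $S\ge M_J$ or $y>T_J$. Otherwise $\nu_J\ge a(T_J)p_J/2-\eta_J>\eta_J$, which contradicts Lemma 6.
- **(B)** If $y>0$, then $S\ge y\nu_J\ge p_J\kappa(y)/2-1$.

**Failure of (2).** Let $n=\infty$, so that $\Delta_n=0$. We claim that $S\ge M_J$ for some $\lambda\in[t_J,t_{J-1}]$. If this fails at $\lambda=t_J$, then $y>T_J$ there by (A). At $\lambda=t_{J-1}$ we have $y\le c_0/t_{J-1}<T_J$. By continuity, $y=T_J$ somewhere in between, and (B) proves the claim. Lemma 5 now gives a null sequence of parameters along which $|f_\lambda|\to\infty$ in measure on $I$. Hence (2) implies (1).

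**Arbitrary tunings.** Let $\kappa\to\infty$. By (A) and (B), Eq. 12 implies $S\ge M_J$ for all $\lambda\in[t_{J+1},t_J]$.

Fix $J_0$. Each $\lambda\in[\exp(-n^{1/10}),t_{J_0}]$ lies in such an interval with $J\ge J_0$ and $n\ge\log^{10}(1/t_J)\ge2^J/p_J$. By the inequalities of Chebyshev and Markov, Eq. 12 holds for all these $J$ with probability at least $1-12\cdot2^{-J_0}$. Also, $N^4\Delta_n\le n^{2/5}\Delta_n\to0$ in probability, by the Dvoretzky–Kiefer–Wolfowitz inequality. Lemma 5 shows that, with probability at least $1-12\cdot2^{-J_0}-o(1)$,
$$U(|f_{n,\lambda}|\le J_0)\le1/J_0\qquad\text{for all }\lambda\in[\exp(-n^{1/10}),t_{J_0}].$$
Since $J_0$ is arbitrary, this proves the collapse.

For one large fixed $J_0$, the same statement bounds the error away from zero for all these $\lambda$. For $\lambda>t_{J_0}$ we have $\widehat\beta\le g(c_0/t_{J_0})$, while $\beta$ is unbounded, so the error is again bounded away from zero. Thus no tuning in the stated range is consistent. ∎

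### B.4 Characterization of Weights

*Proof of Corollary 1.* We have $(g^{-1})'(t)=\phi''(t)/a(g^{-1}(t))$. Let $1\le t\le s$ and $y=g^{-1}(s)$. Since $a$ is nonincreasing and $b=ga$ is nondecreasing, $t/s\le a(y)/a(g^{-1}(t))\le1$. Multiplying by $\phi''(t)$ and integrating gives
$$\frac1s\int_1^st\,\phi''(t)\,\mathrm dt\;\le\;(y-g^{-1}(1))\,a(y)\;\le\;\int_1^s\phi''(t)\,\mathrm dt.$$
The middle term is $\kappa(y)+O(1)$ as $s\to\infty$.

The canonical link has $a=1$ and attains the upper bound. The link in (b) has $a=1/\max\{1,g\}$ and $b=\min\{1,g\}$. Its loss is therefore convex and $C^1$ on $\mathbb R$, and it attains the lower bound. If $\int_1^\infty\phi''=\infty$, both links satisfy $g^{-1}(s)\to\infty$, as Assumption 1 requires. All claims now follow from Theorem 1. ∎

### B.5 Exponential Weight

*Proof of Theorem 2.* The bounded case follows from Lemma 3. Let $\beta$ be unbounded, with $P=\mathcal N(\mu_P,\Sigma_P)$ and $Q=\mathcal N(\mu_Q,\Sigma_Q)$.

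Unboundedness is equivalent to the existence of a unit vector $v$ such that either $v^\top\Sigma_Pv>v^\top\Sigma_Qv$, or these variances are equal and $v^\top\mu_P>v^\top\mu_Q$. Indeed, simultaneous diagonalization factors $\beta$ into one-dimensional ratios, one of which must be unbounded. Conversely, a bounded ratio stays bounded under projection.

This condition is preserved when $I_d$ is added to both covariances. Therefore $\log(PK_y/QK_y)$, a polynomial in $y$ of degree at most two, is unbounded above. It grows at least linearly along some ray. For large $N$, there is thus a point $y_N$ with
$$|y_N|\le C\log N,\qquad PK_{y_N}\ge2N\,QK_{y_N},\qquad PK_{y_N}\ge e^{-C\log^2N}.$$

The following three statements hold with probability tending to one.

- $\sup_y(|P_nK_y-PK_y|+|Q_nK_y-QK_y|)\le n^{-1/3}$, since empirical kernel means have mean squared error at most $1/n$ in $\mathcal H$.
- All sample points have squared norm at most $C\log n$.
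- $\max_iv^\top x_i\ge\max_iv^\top x_i'+c$, since the maximum of $n$ standard normal variables is $\sqrt{2\log n}+o(1)$ in probability.

We work on this event, and let $\lambda$ be small.

**A point where $f$ is very large.** Put $F:=\lambda f_{n,\lambda}$, so that $\|F\|\le c_0$. Since $b(f_{n,\lambda})\le\frac12\log(2c_0/\lambda)\le N$, Eq. 2 gives
$$F(y)\ge P_nK_y-N\,Q_nK_y.$$
If $Nn^{-1/3}\le PK_{y_N}/4$, then $F(y_N)\ge PK_{y_N}/4$.

Otherwise $\log n\le C\log^2N$. In this case take $y=tv$, where $t$ is a large constant times $\log^2N$. Since $K_y(x)=\exp(-t^2/2+t\,v^\top x-|x|^2/2)$, we obtain $P_nK_y/Q_nK_y\ge n^{-C}e^{ct}\ge2N$ and $P_nK_y\ge e^{-C\log^4N}$.

In both cases we have found a point $y$ with
$$|y|\le C\log^2N,\qquad F(y)\ge e^{-C\log^4N}.$$

**Spreading to the rest of the space.** Let $R\ge2|y|$ be a constant multiple of $\log^2N$. For each unit vector $u$, apply Eq. 6 with $\eta=1/N$ to $h(z):=F(y+zu)/F(y)$. By Eq. 3, $\log|h|\le C\log^4N$ on $|z|\le2eR$. Integration in polar coordinates shows that
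$$|f_{n,\lambda}|\ge\exp(N-C\log^5N)>\lambda^{-1/2}$$
on the ball of radius $R$ around $y$, except on a set of volume at most $CR^d/N$. The complement of this ball has $Q$-measure at most $1/N$, and $Q$ has a bounded density. This proves the stated bound.

Since $0<\beta<\infty$, the bound keeps the error away from zero for all $\lambda$ below some constant. For larger $\lambda$ the estimator is uniformly bounded while $\beta$ is not. So no tuning is consistent. ∎

### B.6 Polynomial Weights

The idea is that $f_\lambda$ is nearly extremal in an interpolation inequality, and that a nearly extremal function cannot be small on a set of positive measure.

*Proof of Theorem 3.* Let $r=\frac{k+2}{k+1}\in(1,2]$. If $s_P^2<rs_Q^2$, then $Q\beta^{k+2}<\infty$ and Lemma 3 applies. Assume $s_P^2>rs_Q^2$ and put $\alpha:=1/(rs_Q^2)$. Define $\sigma>0$ and $0<\tau_0<\tau_1$ by
$$\sigma^2\tanh\tau_1=\alpha,\qquad\sigma^2\coth\tau_1=2+\alpha,\qquad\sigma^2\tanh\tau_0=\alpha-s_P^{-2}.$$
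For $h\in\mathcal H$, let $\tilde h(u):=h(u/\sigma)\exp(-\frac12u^\top u\tanh\tau_1)$. Then
$$Q|h|^r=C\int|\tilde h|^r\,\mathrm du,\qquad Ph=C'\int\tilde h(u)\,e^{|u|^2\tanh(\tau_0)/2}\,\mathrm du,\tag{13}$$
and Eq. 3 becomes
$$|\tilde h(u+iv)|\le\|h\|\exp\big(-\tfrac12|u|^2\tanh\tau_1+\tfrac12|v|^2\coth\tau_1\big).\tag{14}$$
Define real numbers $m,A,V$ by
$$V=A^r=Ae^{m\tau_0}=\lambda A^2e^{2m\tau_1}.$$
Both $m$ and $\log A$ are positive constant multiples of $N$. We write $f:=f_\lambda$ and take $N$ large.

**Step 1: a lower bound on $Pf$.** For $\mathbf j\in\mathbb N_0^d$, define $\chi_{\mathbf j}$ by $\tilde\chi_{\mathbf j}(u)=\prod_i\psi_{j_i}(u_i)$. Eq. 7 gives
$$K_x(x')=C\sum_{\mathbf j}e^{-2|\mathbf j|\tau_1}\chi_{\mathbf j}(x)\chi_{\mathbf j}(x'),$$
where $|\mathbf j|=\sum_ij_i$. Hence $\chi_{\mathbf j}\in\mathcal H$ and $\|\chi_{\mathbf j}\|\le Ce^{|\mathbf j|\tau_1}$.

Let $\chi:=\chi_{(j,0,\dots,0)}$, where $j$ is even and $|j-m|\le1$. Eq. 8 gives $P\chi\ge cm^{-1/2}e^{m\tau_0}$. Hölder's inequality and $\int(1+u^2)\psi_j^2=j+\frac32$ give $Q|\chi|^r\le Cm$. We compare $f$ with $h:=\epsilon A\chi$, where $\epsilon:=m^{-2/(r-1)}$. Minimality yields
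$$Pf\ge Ph-Q\ell_{-1}(h)-\tfrac\lambda2\|h\|^2\ge V\big(c\epsilon m^{-1/2}-Cm\epsilon^r-C\epsilon^2\big)\ge m^{-C}V.\tag{15}$$

**Step 2: an upper bound on $Pf$.** By uniqueness, $f$ is radial. Let $F(z):=\tilde f(z,0,\dots,0)$, $R:=\sqrt{2m}$, and
$$B:=\max\Big\{\Big(\int_{\mathbb R}|F(u)|^r|u|^{d-1}\mathrm du\Big)^{1/r},\ \|f\|e^{-m\tau_1}\Big\}.$$
For $w=\tau+i\vartheta$, consider
$$\Theta(w):=\log\frac{|F(R\cosh w)|}B-m\operatorname{Re}\big(w-\tfrac12\sinh2w\big).$$
This function is subharmonic and $2\pi$-periodic in $\vartheta$. Eq. 14 gives $\Theta\le0$ for $\tau=\tau_1$.

For $\tau=0$, write $v=\cos\vartheta$ and $\Xi(v):=|F(Rv)/B|^r|v|^{d-1}$. Then $\int_{-1}^1\Xi\le1$ and
$$r\,\Theta_+(i\vartheta)\le4\,\Xi(v)^{1/4}+(d-1)\log(1/|v|).$$
Since $(1-v^2)^{-1/2}\in L^{4/3}(-1,1)$, Hölder's inequality gives $\int_0^{2\pi}\Theta_+(i\vartheta)\,\mathrm d\vartheta\le C$. Our aim is to bound
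$$\Gamma:=\int_0^{2\pi}\Theta_-(i\vartheta)\,\mathrm d\vartheta.$$

By strict concavity of $\tanh$ on $[0,\infty)$, we can fix $0<\tau_-<\tau_+<\tau_1$ with
$$\cosh^2\tau_-\,\tanh\tau_0<\tau_0,\qquad\tau_1-\cosh^2\tau_+\,(\tanh\tau_1-\tanh\tau_0)<\tau_0.\tag{16}$$
The cylinder $0<\tau<\tau_1$ is conformally an annulus. Its Poisson kernel lies between two positive constants at points with $\tau\in[\tau_-,\tau_+]$. Hence $\Theta(\tau)\le C-c\Gamma$ on this interval.

By Eq. 13, $Pf\le C\int_0^\infty|F(u)|e^{u^2\tanh(\tau_0)/2}u^{d-1}\mathrm du$. We split this integral into three parts.

- The range $u\le R\cosh\tau_-$ contributes at most $m^CBe^{m\tau_0-cm}$, by Hölder's inequality and Eq. 16.
- The range $u\ge R\cosh\tau_+$ contributes at most the same, by Eqs. 14 and 16.
- For $u=R\cosh\tau$ with $\tau\in[\tau_-,\tau_+]$, concavity of $\tanh$ gives
$$|F(u)|e^{u^2\tanh(\tau_0)/2}=B\exp\big(\Theta(\tau)+m[\tau-\cosh^2\tau\,(\tanh\tau-\tanh\tau_0)]\big)\le Be^{\Theta(\tau)+m\tau_0}.$$

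With $D:=B/A$, we conclude that
$$Pf\le m^CDV\big(e^{-cm}+e^{-c\Gamma}\big).\tag{17}$$

**Step 3: comparison.** Eq. 2 with $h=f$ gives
$$Pf=r\,Q\ell_{-1}(f)+\lambda\|f\|^2\ge cV\min\{D^r,D^2\}.$$
Since $r>1$, this and Eq. 17 imply $D\le m^C$. Eqs. 15 and 17 then imply $D\ge m^{-C}$ and $\Gamma\le C\log m$.

Suppose that $|f(x)|\le A^{1/2}$ and $u:=\sigma|x|=R\cos\vartheta\le R$. Then $|F(u)|\le A^{1/2}$, and so $\Theta_-(i\vartheta)\ge\log(DA^{1/2})\ge cm$. Since $|\mathrm du|\le R\,|\mathrm d\vartheta|$, the set of such $u$ has length at most $CR\Gamma/m\le C\log m/\sqrt m$.

Under $Q$, the radius $|x|$ has a bounded density, and $Q(\sigma|x|>R)\le Ce^{-cm}$. This proves the stated bound with $\lambda^{-\gamma}=A^{1/2}$. The collapse under stable tunings follows from Subsection A.1. ∎
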